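\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{open}[subsection]{Open}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\begin{document}

\title{Probability distributions with two prescribed optimal quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which two finite subsets of the real line can be optimal quantizers of one probability distribution. It is classical that optimal sets of consecutive sizes interlace when they are unique and disjoint. We prove the converse: any two strictly interlacing sets of $n$ and $n+1$ points are the unique optimal sets of $n$-means and $(n+1)$-means for an explicit distribution with $2n$ atoms. This is an analogue of Wendroff's theorem on orthogonal polynomials. We obtain corresponding existence results for two sets of equal size $n\geq2$ and for every order $r>1$. For the squared error, the distribution can instead have a smooth positive density. When the prescribed points are at least $3$ apart, we determine exactly when its support can be $\N$ or $\{1,\dots,k\}$. For other pairs whose sizes differ by at most one, we give a necessary condition and a sufficient condition that differ by a factor $\sqrt2$ in the distances involved. Finally, we show that interlacing does not suffice for three consecutive sizes.
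\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a random quantity by one that takes finitely many values, chosen to make the expected error small. It is a basic operation in source coding, and in cluster analysis it appears as the $k$-means problem. We refer to \cite{GL} for the mathematical theory. Usually the distribution is given and the best values are sought. Here the values are given, and we seek the distribution.

Let $P$ be a Borel probability measure on $\R$ with finite second moment. For a nonempty finite set $\ga\subset\R$, write $|\ga|$ for its cardinality and $d_\ga(x)=\min_{a\in\ga}|x-a|$. The \emph{distortion error} of $\ga$ and the \emph{$n$th quantization error} are
\[V(P;\ga)=\int d_\ga(x)^2\,dP(x),\qquad V_n=V_n(P)=\inf\{V(P;\ga):1\leq|\ga|\leq n\}.\]
A set $\ga$ of $n$ points is \emph{optimal for $P$}, or an \emph{optimal set of $n$-means}, if the support of $P$ has at least $n$ points and $V(P;\ga)=V_n$. Thus optimality is always global. Quantization \emph{of order $r$} is defined in the same way, with $d_\ga^r$ and a finite $r$th moment. The order is $2$ unless we say otherwise. The \emph{Voronoi region} of $a\in\ga$ is the interval on which $|x-a|=d_\ga(x)$. We use the following facts (see \cite[Section 4]{GL}).

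\begin{prop}\label{prop0}
Suppose that the support of $P$ has at least $n$ points. Then the infimum $V_n$ is attained, and only by sets of exactly $n$ points. For such a set, every Voronoi region has positive probability and a boundary of probability zero, and every point of the set is the centroid (conditional expectation) of its region.
\end{prop}

Cabasag, Huq, Mendoza and Roychowdhury \cite{CHMR} computed optimal sets for several discrete distributions; further examples on $\N$ are in \cite{GMRSV}. The paper \cite{CHMR} also considers the problem of finding a probability vector on $\N$, or on $\{1,\dots,k\}$, whose optimal sets are given. It treats geometric and truncated geometric vectors, and the sets $\{1,\dots,n-1,E(X\mid X\geq n)\}$. This suggests asking \emph{which sets can be given at all}. A single set is optimal for any distribution that has it as its support. The first real case is therefore that of two sets.

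Say that $\ga$ and $\gb$ \emph{interlace} if they are disjoint, $|\ga|+|\gb|\geq3$, and the points of $\ga\cup\gb$, in increasing order, belong alternately to the two sets. For instance, the optimal sets $\{1,\frac73,5\}$ and $\{\frac43,\frac{10}3,6\}$ found in \cite{CHMR} for the probabilities $2^{-j}$, $j\in\N$, interlace. Interlacing as a \emph{consequence} of optimality is well known. See Denardo, Huberman and Rothblum \cite{DHR} for location problems on a line, and Wu and Zhang \cite{WZ} for related monotonicity properties of scalar quantizers. The underlying Monge inequality is also the basis of fast clustering algorithms \cite{AST,GLM}.

We show that every interlacing pair occurs, however unevenly its points are spaced. The model for this statement is Wendroff's theorem \cite{W}: interlacing sets of $n$ and $n+1$ points are the zero sets of two consecutive orthogonal polynomials of some measure. We know of no earlier result of this kind for quantization. The question whether quantization data \emph{determine} a distribution, studied by Liu and Pag\`es \cite{LP}, is a different one.

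The centroid conditions in Proposition~\ref{prop0} are linear in $P$ and easy to meet. The difficulty is global optimality. We certify it by the standard dual bound for facility location \cite{E}, which has also been used to certify clusterings \cite{ABC}. Our observation is that the quadratic B-splines with knots $\ga\cup\gb$ supply both the distribution and its certificate.

\subsection{Delineation}
Section~\ref{sec:pre} contains the exchange inequality and the dual bound. In Section~\ref{sec:fin} we realize every interlacing pair by a finitely supported distribution, explicitly for $r=2$ and by a fixed point argument for all $r>1$. In Section~\ref{sec:sup} we obtain smooth positive densities, and we treat the supports $\N$ and $\{1,\dots,k\}$ for interlacing pairs whose points are at least $3$ apart. Section~\ref{sec:gen} concerns arbitrary pairs whose sizes differ by at most one. In particular, two distinct such sets are optimal for some distribution whose support is an interval if and only if they interlace. Section~\ref{sec:three} shows that the converse of interlacing fails for three consecutive sizes, and for two sizes $n\geq2$ and $n'\geq n+2$.

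\section{Basic Preliminaries}\label{sec:pre}

The lemmas of this section hold for every order $r>0$. The first three are versions of known results \cite{DHR,AST}, and the fourth is weak duality. We prove them in the form we need.

\begin{lemma}\label{exch}
Let $a<a'$ be consecutive in $\ga\cup\{-\infty,\infty\}$, let $b<b'$ be consecutive in $\gb$, and suppose that $a\leq b<b'\leq a'$. Put
\[\sigma=(\ga\cap(-\infty,a])\cup(\gb\cap[b',\infty)),\qquad \tau=(\gb\cap(-\infty,b])\cup(\ga\cap[a',\infty)).\]
Then $|\sigma|+|\tau|=|\ga|+|\gb|$ and $V(P;\sigma)+V(P;\tau)\leq V(P;\ga)+V(P;\gb)$. If $a<b$ and $b'<a'$, then equality forces $P(I)=0$, where $I=(\frac{a+b'}2,\frac{b+a'}2)$.
\end{lemma}

\begin{proof}
We have $d_\sigma\leq d_\ga$ on $(-\infty,b']$ and $d_\tau\leq d_\ga$ on $[b,\infty)$. If $a<b$ and $b'<a'$, each of these inequalities is strict at the points of $I$ where it applies. Moreover, $d_\tau\leq d_\gb$ on $(-\infty,b]$, $d_\sigma\leq d_\gb$ on $[b',\infty)$, and $\min(d_\sigma,d_\tau)\leq d_\gb$ on $[b,b']$. Hence $d_\sigma^r+d_\tau^r\leq d_\ga^r+d_\gb^r$ everywhere, strictly on $I$ in the stated case. Integration gives the lemma.
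\end{proof}

\begin{lemma}\label{convex}
The sequence $(V_n)$ is convex. Consequently, if $\lambda=V_n-V_{n+1}$, then all optimal sets of sizes $n$ and $n+1$ minimize $V(P;\gc)+\lambda|\gc|$ over the nonempty finite sets $\gc$.
\end{lemma}

\begin{proof}
Let $n\geq2$, and take any sets $\{a_1<\dots<a_{n-1}\}$ and $\{b_1<\dots<b_{n+1}\}$. Put $a_0=-\infty$ and $a_n=\infty$. For the least $j\geq0$ with $b_{j+2}\leq a_{j+1}$, we have $a_j\leq b_{j+1}<b_{j+2}\leq a_{j+1}$. Both sets produced by Lemma~\ref{exch} then have $n$ points. Taking infima gives $2V_n\leq V_{n-1}+V_{n+1}$. The convex sequence $V_k+\lambda k$ takes equal values at $k=n$ and $k=n+1$, so it is minimal there.
\end{proof}

\begin{lemma}\label{nec}
Let $\ga=\{a_1<\dots<a_n\}$ and $\gb=\{b_1<\dots<b_{n+1}\}$ be disjoint optimal sets for $P$. If $\gb$ is the only optimal set of its size, then $\ga$ and $\gb$ interlace.
\end{lemma}

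\begin{proof}
Suppose that $a_j<b_j$ for some $j$, and take the largest such $j$. Then $a_j<b_j<b_{j+1}<a_{j+1}$, with $a_{n+1}=\infty$. Lemma~\ref{exch} gives sets $\sigma,\tau$ of sizes $n+1,n$ with total error at most $V_{n+1}+V_n$. So $\sigma\neq\gb$ is optimal, a contradiction. Hence $b_j<a_j$ for all $j$. By reflection, $a_j<b_{j+1}$.
\end{proof}

A \emph{marked measure} is a nonzero finite measure $M$ on pairs $(x,w)\in\R^2$ such that $|x|^r+|w|$ is integrable. We call $w$ the mark. Write $\|M\|$ for the total mass and $P_M$ for the normalized $x$-marginal. With $t^+=\max(t,0)$, put
\[\Phi_M(a)=\int(w-|a-x|^r)^+\,dM(x,w).\]

\begin{lemma}\label{dual}
If $\Phi_M\leq1$ on $\R$, then every nonempty finite set $\gc$ satisfies
\begin{equation}\label{eq:dual}
\|M\|\,V(P_M;\gc)+|\gc|\geq\int w\,dM.
\end{equation}
Equality holds if and only if $\Phi_M=1$ on $\gc$ and, for almost every $(x,w)$, the number $w-|a-x|^r$ is nonnegative for at least one $a\in\gc$ and positive for at most one. In that case $\gc$ is optimal for $P_M$, and equality holds for every optimal set of the same size.
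\end{lemma}

\begin{proof}
Integrating the inequality
\[w-d_\gc(x)^r=\max_{a\in\gc}(w-|a-x|^r)\leq\sum_{a\in\gc}(w-|a-x|^r)^+\]
gives \eqref{eq:dual} and the conditions for equality. If equality holds, the support of $P_M$ has at least $|\gc|$ points, since otherwise the support itself would violate \eqref{eq:dual}. The last assertion follows.
\end{proof}

Whenever $\ga$ and $\gb$ interlace, we use the notation
\begin{gather*}
Z=\ga\cup\gb=\{z_0<z_1<\dots<z_N\},\qquad N\geq2,\\
g_i=z_i-z_{i-1}\quad(1\leq i\leq N),\qquad t_i=\tfrac12(z_{i-1}+z_{i+1})\quad(1\leq i<N).
\end{gather*}
The points $t_1<\dots<t_{N-1}$ are the Voronoi boundary points of $\ga$ and of $\gb$. Put $t_0=-\infty$ and $t_N=\infty$.

A pair $(x,w)$ has \emph{type $i$} if $w-|z_j-x|^r$ is positive for $j\in\{i-1,i\}$ and negative for all other $j$. We call $M$ a \emph{certificate for $Z$} if almost every pair has a type, and $\Phi_M\leq1$ with equality exactly on $Z$. We also require that each type $1,\dots,N$ has positive mass. For a certificate, equality in \eqref{eq:dual} means that $\gc\subset Z$ and that $\gc$ contains exactly one of $z_{i-1},z_i$ for every $i$. That is, $\gc=\ga$ or $\gc=\gb$. Therefore:
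\begin{equation}\label{eq:cert}
\begin{gathered}
\text{if $M$ is a certificate for $Z$, then the optimal sets for $P_M$}\\
\text{of sizes $|\ga|$ and $|\gb|$ are exactly $\ga$ and $\gb$.}
\end{gathered}
\end{equation}

\section{Finite discrete distributions when two optimal sets are given}\label{sec:fin}

Let $\ga$ and $\gb$ interlace. We first give a formula for the squared error, and then treat the other orders.

\subsection{Quantization of order two}
Put $f_0=f_N=0$ and $f_i=1/(g_i+g_{i+1})$ for $0<i<N$. For $1\leq i\leq N$, define
\begin{equation}\label{eq:atoms}
x_i=\frac{f_{i-1}z_i+f_iz_{i-1}}{f_{i-1}+f_i},\qquad m_i=\frac{f_{i-1}+f_i}{g_i}>0.
\end{equation}
Then $x_1=z_0$, $x_N=z_N$, and $z_{i-1}<x_i<z_i$ for the other $i$. Completing the square defines $w_i$ by
\[q_i(a):=1-\frac{f_{i-1}(z_i-a)^2+f_i(a-z_{i-1})^2}{g_i}=m_i\big(w_i-(a-x_i)^2\big).\]

\begin{prop}\label{spline}
The marked measure $\sum_{i=1}^Nm_i\delta_{(x_i,w_i)}$ is a certificate for $Z$.
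\end{prop}

\begin{proof}
Define
\[B_i(a)=\begin{cases}
f_{i-1}(a-z_{i-2})^2/g_{i-1}&\text{on }[z_{i-2},z_{i-1}],\text{ if }i>1,\\
q_i(a)&\text{on }[z_{i-1},z_i],\\
f_i(z_{i+1}-a)^2/g_{i+1}&\text{on }[z_i,z_{i+1}],\text{ if }i<N.
\end{cases}\]
Put $B_1=1$ on $(-\infty,z_0]$, $B_N=1$ on $[z_N,\infty)$, and $B_i=0$ elsewhere. Apart from $B_1$ and $B_N$, these are the usual quadratic B-splines \cite{dB}. On $[z_{i-1},z_i]$ the two terms subtracted in $q_i$ are $B_{i-1}$ and $B_{i+1}$, where $B_0=B_{N+1}=0$. Thus $\sum_iB_i=1$ on $\R$.

For $i<N$, expansion gives
\begin{equation}\label{eq:right}
q_i(z_i+u)=f_i(g_{i+1}-2u)-m_iu^2,
\end{equation}
whereas $B_i(z_i+u)=f_i(g_{i+1}-2u)+f_iu^2/g_{i+1}$ for $0\leq u\leq g_{i+1}$. Hence $q_i(z_i)>0$, $q_i^+<B_i$ on $(z_i,z_{i+1})$, and $q_i<0$ on $[z_{i+1},\infty)$. For $i=N$ we have $q_N(z_N+u)=1-m_Nu^2$. The reflected statements hold to the left of $z_{i-1}$.

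It follows that $(x_i,w_i)$ has type $i$. By concavity $q_i>0$ on $[z_{i-1},z_i]$, so $q_i^+\leq B_i$ everywhere, with equality on $Z$. Since $N\geq2$, at each point outside $Z$ one of these inequalities is strict. Thus $\sum_iq_i^+\leq1$, with equality exactly on $Z$.
\end{proof}

\begin{theorem}\label{main}
Let $\ga$ and $\gb$ interlace, and let $P=\sum_im_i\delta_{x_i}/\sum_im_i$, with $x_i$ and $m_i$ as in \eqref{eq:atoms}. Then the optimal sets for $P$ of sizes $|\ga|$ and $|\gb|$ are exactly $\ga$ and $\gb$.

Two disjoint sets of $n$ and $n+1$ points are the unique optimal sets of their sizes for some distribution if and only if they interlace. In that case the least possible number of support points of such a distribution is $2n$.
\end{theorem}

\begin{proof}
Proposition~\ref{spline}, statement \eqref{eq:cert} and Lemma~\ref{nec} give everything except the lower bound $2n=N$. Let $P$ be any distribution for which the two sets are uniquely optimal. We show that each of the $N$ intervals $(t_{i-1},t_i)$ has positive probability. For $i=1$ and $i=N$ this follows from Proposition~\ref{prop0}. If another of these intervals is null, put
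\[\sigma=\{\dots,z_{i-4},z_{i-2},z_{i+1},z_{i+3},\dots\},\qquad\tau=\{\dots,z_{i-3},z_{i-1},z_i,z_{i+2},\dots\}.\]
These sets exchange the parts of $\ga$ and $\gb$ that serve the mass to the right of that interval. So their total error is at most $V_n+V_{n+1}$. One of $\{z_0,\dots,z_{i-1}\}$ and $\{z_i,\dots,z_{2n}\}$ contains equally many points of $\ga$ and $\gb$. Hence $\sigma$ and $\tau$ have sizes $n$ and $n+1$ in some order, and both are optimal. But $\tau$ is neither $\ga$ nor $\gb$, a contradiction.
\end{proof}

\begin{exam}
For $\ga=\{1,4\}$ and $\gb=\{0,3,7\}$, formula \eqref{eq:atoms} gives
\[P=\tfrac1{16}\big(4\delta_0+4\delta_2+7\delta_{25/7}+\delta_7\big).\]
Its quantization errors are $V_2=\frac87$ and $V_3=\frac{11}{28}$.
\end{exam}

\subsection{Quantization of other orders}
We replace the splines by piecewise linear functions, whose nodes are found together with the atoms.

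\begin{theorem}\label{order}
Let $r>1$, and let $\ga$ and $\gb$ interlace. There is a distribution with $|\ga|+|\gb|-1$ support points whose optimal sets of order $r$ and of sizes $|\ga|$ and $|\gb|$ are exactly $\ga$ and $\gb$.
\end{theorem}

\begin{proof}
In this proof $x_i,m_i,w_i,q_i$ are defined afresh. Take $(x_1,\dots,x_N)\in\prod_i[z_{i-1},z_i]$. The function $a\mapsto|a-x_i|^r$ is strictly convex and continuously differentiable. Its tangents at $z_{i-1}$ and $z_i$ therefore meet at an abscissa $\xi_i\in(z_{i-1},z_i)$ that depends continuously on $x_i$. Put
\[s_0=s_N=0,\qquad s_i=\frac1{\xi_{i+1}-\xi_i}\quad(0<i<N).\]
Since $s_{i-1}+s_i>0$, there is a unique $x_i'\in[z_{i-1},z_i]$ with
\[s_{i-1}(z_i-x_i')^{r-1}=s_i(x_i'-z_{i-1})^{r-1}.\]
The map $(x_i)\mapsto(x_i')$ is continuous. By Brouwer's theorem we may assume that $x_i'=x_i$ for all $i$. Then $x_1=z_0$, $x_N=z_N$, and the other $x_i$ are interior to their intervals, so the $x_i$ are distinct.

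By the last equation, we can choose $m_i>0$ so that $q_i(a)=m_i(w_i-|a-x_i|^r)$ has slope $s_{i-1}$ at $z_{i-1}$ and slope $-s_i$ at $z_i$. Choose $w_i$ so that the two corresponding tangents meet at height $1$. By strict concavity,
\[q_i(a)\leq H_i(a):=\min\{1+s_{i-1}(a-\xi_i),\ 1-s_i(a-\xi_i)\},\]
with equality exactly at $z_{i-1}$ and $z_i$.

The functions $H_i^+$ are the piecewise linear hat functions with nodes $\xi_1<\dots<\xi_N$, extended as constants outside $[\xi_1,\xi_N]$. They sum to $1$. Also, $H_i$ is positive at $z_{i-1}$ and $z_i$ and negative at the other points of $Z$. Therefore $(x_i,w_i)$ has type $i$, and $\sum_iq_i^+\leq1$ with equality exactly on $Z$. Now apply \eqref{eq:cert} to $\sum_im_i\delta_{(x_i,w_i)}$.
\end{proof}

\section{Distributions with a prescribed support}\label{sec:sup}

From now on $r=2$, and $x_i,m_i,w_i,q_i,B_i$ are as in Proposition~\ref{spline}. We first spread out the atoms $x_i$, and then add a small multiple of another measure. Both steps keep the optimal sets exactly in place.

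Let $h>0$. Call a random variable $Y$ an \emph{$h$-spread of $x$} if
\[\big|E[(Y-x)1_A]\big|\leq h\Pr(A)(1-\Pr(A))\]
for every event $A$ determined by $Y$. This implies that $EY=x$ and $|Y-x|\leq h$ almost surely. Any $Y$ with mean $x$ and with values in an interval of length $h$ is an $h$-spread. Indeed, for $0<\Pr(A)<1$ the left side equals $\Pr(A)\Pr(A^c)\,|E(Y\mid A)-E(Y\mid A^c)|$.

\begin{lemma}\label{spread}
Suppose that $g_i\geq\frac{11}4h$ for all $i$. Let $Y_i$ be an $h$-spread of $x_i$, and let $M_i$ be $m_i$ times the law of $(Y_i,\,w_i+(Y_i-x_i)^2)$. Then $M=\sum_iM_i$ is a certificate for $Z$, and every point of the support of $M_i$ has type $i$.
\end{lemma}

\begin{proof}
By scaling, assume that $h=1$. For $|e|\leq1$, put
\[q_{i,e}(a)=m_i\big(w_i+e^2-(a-x_i-e)^2\big)=q_i(a)+2m_ie(a-x_i).\]
Then $\Phi_{M_i}=E\,q_{i,e}^+$ with $e=Y_i-x_i$. We examine $a=z_i+u$ for $u\geq0$; the left side is symmetric.

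First let $i<N$ and $g=g_{i+1}$. Since $m_i(z_i-x_i)=f_i$, equation \eqref{eq:right} gives
\[q_{i,e}(z_i+u)=f_i(g-2u+2e)+m_iu(2e-u).\]
As $g>2$, this is positive at $u=0$ and negative for $u\geq g$. Let $0<u<g$. Let $A$ be the event that $q_{i,e}(z_i+u)>0$, and put $\theta=\Pr(A)$ and $\eta=1-\theta$. Since $E[e1_A]\leq\theta\eta$ and $u(2\eta-u)\leq\eta$, we obtain
\[\Phi_{M_i}(z_i+u)\leq\theta f_i(g-2u+2\eta)+\theta\eta m_i.\]
Subtracting from $B_i(z_i+u)=f_i(g-u)^2/g$ yields
\begin{equation}\label{eq:slack}
B_i(z_i+u)-\Phi_{M_i}(z_i+u)\geq f_i\left[\frac{(u-\eta g)^2}g+\theta\eta\Big(g-2-\frac{m_i}{f_i}\Big)\right].
\end{equation}
With $K=\frac{11}4$, we have $f_{i-1}/f_i\leq(g_i+g)/(g_i+K)\leq g/K$. Hence
\[\frac{m_i}{f_i}=\frac{1+f_{i-1}/f_i}{g_i}\leq\frac{2g}{K^2},\qquad g-\frac{m_i}{f_i}\geq\frac{89}{121}\,g\geq\frac{89}{44}>2.\]
So the right side of \eqref{eq:slack} is positive if $\theta\eta>0$. It is also positive if $\theta\eta=0$, since then $u\neq\eta g$.

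Next let $i=N$. Then $q_{N,e}(z_N+u)=1+m_Nu(2e-u)$, and $m_N<1$. With $\theta,\eta$ defined in the same way, $\Phi_{M_N}(z_N+u)\leq\theta(1+m_Nu(2\eta-u))$. For $u>0$ this is less than $1$: it equals $1-m_Nu^2$ if $\eta=0$, and it is at most $1-\eta^2$ otherwise.

Thus all support points of $M_i$ have type $i$. On $[z_{i-1},z_i]$ each $q_{i,e}$ is positive by concavity, so there $\Phi_{M_i}=q_i=B_i$. We conclude as in Proposition~\ref{spline}.
\end{proof}

\begin{lemma}\label{perturb}
In Lemma~\ref{spread}, suppose that each $Y_i$ has positive variance. Let $Q$ be a finite measure with finite second moment. Suppose that, for some constant $C$,
\[Q([t_j-\delta,t_j+\delta])\leq C\delta\qquad(\delta>0,\ 0<j<N).\]
Then there are affine functions $\ell_i$ such that, for every sufficiently small $\ep>0$, the measure
\[\ep Q+\sum_{i=1}^N(1+\ep\ell_i)\,m_i\operatorname{Law}(Y_i)\]
is the $x$-marginal of a certificate for $Z$.
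\end{lemma}

\begin{proof}
\emph{Step 1. Marks for $Q$.} Let $T=\{t_1,\dots,t_{N-1}\}$ and $g_*=\min_ig_i$. Let $w(x)$ be the average of the second and third smallest of the numbers $(x-z_j)^2$, and put $\varphi_x(a)=w(x)-(a-x)^2$. If $t_{i-1}<x<t_i$, $j\in\{i-1,i\}$ and $k\notin\{i-1,i\}$, then
\[(x-z_k)^2-(x-z_j)^2=2(z_k-z_j)\Big(\frac{z_k+z_j}2-x\Big)\geq2g_*d_T(x).\]
Thus $(x,w(x))$ has type $i$, and $|\varphi_x|\geq g_*d_T(x)$ on $Z$. Note that $Q(T)=0$.

The function $\Psi=\int\varphi_x^+\,dQ$ is bounded by $\int w\,dQ<\infty$. We compare it near $z_j$ with
\[\Psi_j(a)=\int_{\{x:\varphi_x(z_j)>0\}}\varphi_x(a)\,dQ(x),\]
a polynomial of degree at most two. Let $|a-z_j|\leq1$. A point $x$ contributes to $\Psi(a)-\Psi_j(a)$ only if $\varphi_x(a)$ and $\varphi_x(z_j)$ have opposite signs. In that case, with $C'$ depending only on $Z$,
\[g_*d_T(x)+|\varphi_x(a)|\leq|\varphi_x(a)-\varphi_x(z_j)|\leq C'|a-z_j|\,(1+d_T(x)).\]
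For $a$ close to $z_j$, both $d_T(x)$ and $|\varphi_x(a)|$ are therefore $O(|a-z_j|)$. The hypothesis on $Q$ gives
\begin{equation}\label{eq:psi}
\Psi(a)=\Psi_j(a)+O\big((a-z_j)^2\big).
\end{equation}

\emph{Step 2. Correcting polynomials.} We claim that there are polynomials $\rho_1,\dots,\rho_N$ of degree at most two such that $\rho_j+\rho_{j+1}+\Psi_j$ and its derivative vanish at $z_j$, for $0\leq j\leq N$. Here $\rho_0=\rho_{N+1}=0$. It suffices to show that the linear map
\[(\rho_1,\dots,\rho_N)\mapsto\big((\rho_j+\rho_{j+1})(z_j),\ (\rho_j+\rho_{j+1})'(z_j)\big)_{j=0}^N\]
is onto. Suppose that a vector $(A_j,A_j')_{j=0}^N$ is orthogonal to its range. Take $\rho_i$ to be $1$, $(a-z_{i-1})^2$ and $(a-z_i)^2$ in turn, with the other polynomials zero. This gives
\[A_i=-A_{i-1},\qquad A_i'=-\tfrac12g_iA_i,\qquad A_{i-1}'=\tfrac12g_iA_{i-1}\qquad(1\leq i\leq N).\]
The two expressions for $A_1'$ force $A_1=0$, and then the whole vector vanishes. This proves the claim.

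\emph{Step 3. The new certificate.} Since $Y_i$ has positive variance, the two numbers $\int\ell\,dM_i$ and $\int x\ell\,dM_i$ can be given any values by a choice of an affine function $\ell(x)$. Hence there are an affine $\ell_i$ and a constant $c_i$ with
\[\rho_i(a)=c_i+\int\ell_i(x)\big(w-(a-x)^2\big)\,dM_i(x,w).\]
Multiply $M_i$ by $1+\ep\ell_i$, which is positive on its compact support for small $\ep$. Then add $\ep c_i/\int(1+\ep\ell_i)\,dM_i$ to all its marks. The integral of $w-(a-x)^2$ against the resulting measure is $q_i+\ep\rho_i$. Let $M^\ep$ be the sum of these measures and of $\ep Q$ with the marks of Step~1.

By compactness, there are fixed neighborhoods $U_j$ of $z_j$ with the following property for small $\ep$. For all pairs coming from the $M_i$ and all $a\in U_j$, the sign of $w-(a-x)^2$ is its original sign at $z_j$. In particular, the types are preserved. Put $q_0=q_{N+1}=0$ and $m_0=m_{N+1}=0$. Near $z_j$ we have $\Phi_M=q_j+q_{j+1}$, and this quadratic has its maximum $1$ at $z_j$. By \eqref{eq:psi} and Step~2, on $U_j$ (shrunk if necessary),
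\[\Phi_{M^\ep}=q_j+q_{j+1}+\ep(\rho_j+\rho_{j+1}+\Psi)=1-\big(m_j+m_{j+1}+O(\ep)\big)(a-z_j)^2.\]
Outside $\bigcup_jU_j$, the continuous compactly supported function $\Phi_M$ has supremum less than $1$. Since $\Phi_{M^\ep}\to\Phi_M$ uniformly on $\R$, the measure $M^\ep$ is a certificate for small $\ep$.
\end{proof}

\begin{prop}\label{smooth}
If $\ga$ and $\gb$ interlace, they are exactly the optimal sets of their sizes for some distribution with a positive $C^\infty$ density on $\R$.
\end{prop}

\begin{proof}
Let each $Y_i$ have mean $x_i$ and a $C^\infty$ density supported in an interval of length $\frac4{11}\min_jg_j$. Let $Q$ be Gaussian. Apply Lemma~\ref{perturb} and \eqref{eq:cert}.
\end{proof}

We now come to the supports for which the inverse problem is posed in \cite{CHMR}.

\begin{theorem}\label{integers}
Let $S=\N$ or $S=\{1,\dots,k\}$. Let $\ga$ and $\gb$ interlace, with $g_i\geq3$ for all $i$. Both sets are optimal for some distribution with support exactly $S$ if and only if
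\[1<z_0,\qquad z_N<\sup S,\qquad\text{and none of }t_1,\dots,t_{N-1}\text{ is an integer}.\]
In that case the distribution can be chosen to have no other optimal sets of these sizes.
\end{theorem}

\begin{proof}
Suppose that the distribution exists. Since the $z_j$ are centroids, they lie in the convex hull of $S$. An integer $t_j$ would then be an atom on a Voronoi boundary, contrary to Proposition~\ref{prop0}. As $t_1\geq z_0+3$, the region of $z_0$ contains both $1$ and $2$, so $z_0>1$. Likewise $z_N<k$ if $S$ is finite.

Conversely, assume the conditions. Put $h=\frac{12}{11}$, so that $\frac{11}4h=3$. If $x_i$ is not an integer, let $Y_i$ take the two neighboring integer values, with mean $x_i$. If $x_i$ is an integer, let $Y_i$ take the values $x_i-1,x_i,x_i+1$ with probabilities $\frac1{12},\frac{10}{12},\frac1{12}$.

In the first case $Y_i$ is an $h$-spread because $h\geq1$. In the second case $E[(Y_i-x_i)1_A]$ vanishes unless $\Pr(A)\in\{\frac1{12},\frac{11}{12}\}$, and then its absolute value is $\frac1{12}=h\cdot\frac1{12}\cdot\frac{11}{12}$. So each $Y_i$ is an $h$-spread with positive variance. Its values lie in $S$ because $1<x_i<\sup S$. The measure $Q=\sum_{j\in S}2^{-j}\delta_j$ vanishes near $t_1,\dots,t_{N-1}$. Lemma~\ref{perturb} and \eqref{eq:cert} complete the proof.
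\end{proof}

\begin{remark}\label{one}
The number $3$ cannot be replaced by $1$. Suppose that $\{1.1,3.1\}$ and $\{2.1,4.1\}$ were optimal for a positive probability vector $(p_j)$ on $\N$. Then $\{1,2\}$ and $\{1,2,3\}$ would have centroids $1.1$ and $2.1$, so $p_1+p_2=0.9p_3$. In the second set, replace $2.1$ by $1.1$. The error on $\{1,2\}$ falls by $0.9p_3$, and the error at $3$ rises by only $(1.21-0.81)p_3$. This contradicts optimality.
\end{remark}

\section{Probability distributions when the given sets do not interlace}\label{sec:gen}

A gap in the support can split a quantization problem into independent parts. Two optimal sets may then share points, or fail to alternate. We show that this is the only way in which interlacing can fail when the sizes differ by at most one.

A \emph{block decomposition} of $(\ga,\gb)$ is a partition of $\ga\cup\gb$ into consecutive groups $Z_1<\dots<Z_k$, each of one of two kinds:
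\begin{itemize}
\item $Z_l$ consists of one point of $\ga\cap\gb$. We then put $L_l=R_l=0$.
\item $\ga\cap Z_l$ and $\gb\cap Z_l$ interlace. Writing $Z_l=\{z_0<\dots<z_N\}$, we put
\[L_l=(z_1-z_0)(z_2-z_0),\qquad R_l=(z_N-z_{N-1})(z_N-z_{N-2}).\]
\end{itemize}
For $1\leq l<k$, let $\Delta_l=\min Z_{l+1}-\max Z_l$.

\begin{theorem}\label{blocks}
Let $\ga$ and $\gb$ be nonempty finite sets whose sizes differ by at most one.

$(i)$ If both are optimal for a distribution $P$, then they have a block decomposition with $\Delta_l^2>\frac12(R_l+L_{l+1})$ for all $l<k$.

$(ii)$ If they have a block decomposition with $\Delta_l^2>R_l+L_{l+1}$ for all $l<k$, then both are optimal for some finitely supported distribution.
\end{theorem}

\begin{proof}
$(i)$ Two optimal singletons coincide, so assume that one set has at least two points. By Lemma~\ref{convex} and Proposition~\ref{prop0}, both sets minimize $V(P;\gc)+\lambda|\gc|$ for some $\lambda>0$. Call the minimum $\Lambda$. Every minimizer is an optimal set, as in Lemma~\ref{dual}. We identify regions that differ by null sets.

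Call a Voronoi boundary point of $\ga$ a \emph{common cut} if there is no mass between it and some Voronoi boundary point of $\gb$. The common cuts divide $\R$ into open intervals $I_1<\dots<I_k$. Each is a union of regions of $\ga$, and also a union of regions of $\gb$. Put $Z_l=(\ga\cup\gb)\cap I_l$; this is the set of centroids of those regions.

\emph{Step 1. A common point $c$ forms a group by itself.} Let $(s,s')$ and $(t,t')$ be its regions in $\ga$ and $\gb$. Exchange the parts of $\ga$ and $\gb$ to the right of $c$. This preserves the sum of the errors and the sum of the sizes, so both new sets are minimizers. Hence $c$ is also the centroid of $(s,t')$. Therefore $x-c$ has integral zero between $s'$ and $t'$, where it is positive, and between $s$ and $t$, where it is negative. Both intervals are null, so the two regions of $c$ agree.

\emph{Step 2. In the other groups the sets interlace.} Suppose that consecutive points $b<b'$ of $\ga\cup\gb$ both belong to $\gb\setminus\ga$. Let $a<b$ and $a'>b'$ be their neighbors in $\ga\cup\{\pm\infty\}$. Equality must hold in Lemma~\ref{exch}, so $P(I)=0$. If $a$ or $a'$ were infinite, $I$ would contain the region of $b$ or of $b'$. So both are finite. As $I$ contains $\frac{a+a'}2$ and $\frac{b+b'}2$, a common cut separates the regions of $b$ and $b'$. The same holds with $\ga$ and $\gb$ interchanged.

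Thus the points of a group without a common point alternate. The group contains points of both sets. It cannot have only two points, for both would be the centroid of $I_l$. Hence $Z_1,\dots,Z_k$ is a block decomposition.

\emph{Step 3. The distances.} Define the cost of a partition of $\R$ as the total squared error about the centroids of its parts, plus $\lambda$ times the number of parts. Every cost is at least $\Lambda$. Choose on each $I_l$ either the regions of $\ga$ or those of $\gb$. The costs of this choice and of the opposite choice sum to $2\Lambda$, so both equal $\Lambda$.

Let $p$ be the probability of the region of $\min Z_{l+1}$, and let $p'$ be that of the region of $\max Z_l$. Some choice contains both regions. Merging them adds $\Delta_l^2pp'/(p+p')$ to the error and saves $\lambda$. Therefore
\begin{equation}\label{eq:merge}
\Delta_l^2\geq\frac\lambda p+\frac\lambda{p'}.
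\end{equation}
Suppose that $Z_{l+1}=\{z_0<\dots<z_N\}$ with $N\geq2$. The region of $z_1$ consists of the region of $z_0$ and a remainder, with probability $p''>0$ and centroid $y>\frac12(z_0+z_2)$. We have $p(z_1-z_0)=p''(y-z_1)$. Splitting the region of $z_1$ into these two parts cannot lower the cost, so
\begin{equation}\label{eq:split}
\lambda\geq p(z_1-z_0)^2+p''(y-z_1)^2=p(z_1-z_0)(y-z_0).
\end{equation}
Thus $\lambda/p>\frac12L_{l+1}$. This also holds when $Z_{l+1}$ is a single point. Similarly $\lambda/p'>\frac12R_l$, and \eqref{eq:merge} gives $(i)$.

$(ii)$ For an interlacing block $Z_l$, let $M_l$ be the marked measure of Proposition~\ref{spline}. For a block $\{c\}$, let $M_l=\ep^{-1}\delta_{(c,\ep)}$ and replace $L_l,R_l$ by $\ep$. For small $\ep>0$ the hypothesis remains true.

In both cases $\Phi_{M_l}\leq1$, with equality on $Z_l$. At distance $u$ to the left of the block, $\Phi_{M_l}$ equals $(1-u^2/L_l)^+$. At distance $u$ to its right, it equals $(1-u^2/R_l)^+$. By hypothesis, these tails vanish before they reach the neighboring blocks. Where two tails are both positive, the Cauchy--Schwarz inequality bounds their sum:
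\[2-\frac{u^2}{R_l}-\frac{(\Delta_l-u)^2}{L_{l+1}}\leq2-\frac{\Delta_l^2}{R_l+L_{l+1}}<1.\]
So $M=\sum_lM_l$ satisfies $\Phi_M\leq1$, with equality on $\ga\cup\gb$. For each atom $(x,w)$ of $M$, the function $w-(a-x)^2$ is positive at exactly one point of $\ga$ and at exactly one point of $\gb$. Lemma~\ref{dual} now applies.
\end{proof}

\begin{remark}
The right side in $(ii)$ cannot be multiplied by a constant less than $1$. For $\ga=\{-\Delta,1\}$ and $\gb=\{-\Delta,0,1+\ep\}$, with $\Delta,\ep>0$, the only block decomposition has $R_1+L_2=1+\ep$. Since $y>z_1$, inequalities \eqref{eq:merge} and \eqref{eq:split} show that $\Delta^2>1$ is necessary.

On the other hand, the condition in $(ii)$ is not necessary. The sets $\{1.5,3,4,5.5\}$ and $\{1,2.5,4.5,6\}$ are optimal for the uniform distribution on $\{1,\dots,6\}$, and they have $\Delta_1^2=1$ and $R_1+L_2=\frac32$. This example also shows that disjoint optimal sets need not interlace.
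\end{remark}

For supports without gaps we obtain a complete answer.

\begin{theorem}\label{interval}
Let $\ga\neq\gb$ be nonempty finite sets whose sizes differ by at most one. Both are optimal for some distribution whose support is an interval if and only if they interlace.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{smooth}. For necessity, take the decomposition in the proof of Theorem~\ref{blocks}$(i)$. Consider a common cut $\frac{a+a'}2$, and let $\frac{b+b'}2$ be the corresponding boundary point of $\gb$. There is mass on both sides of each point, and none between them. Since the support is an interval, the two points coincide and lie in the support.

If $(a,a')\neq(b,b')$, one of these pairs lies strictly inside the other. Lemma~\ref{exch} then gives a null neighborhood of the cut, which is impossible. So the blocks on both sides of every common cut are common points. As $\ga\neq\gb$, there is no common cut. Thus there is one block, and the sets interlace.
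\end{proof}

\section{Three optimal sets, and sets of distant sizes}\label{sec:three}

In Theorem~\ref{main}, only the order of the prescribed points matters. We finish by showing that this is special to two sets of nearly equal size. The merging step in the next proof is a case of an observation of Jourdain and Pag\`es \cite[Corollary 1.2]{JP}.

\begin{lemma}\label{closed}
For each $k$, let $\gc_1^k,\dots,\gc_s^k$ be optimal sets for a distribution $P_k$. Suppose that they have fixed sizes $n_1,\dots,n_s$ and lie in a fixed compact interval $J$. Suppose also that the ordered points of $\gc_l^k$ converge as $k\to\infty$, and let $\gc_l$ be the set of their limits. Then some distribution $P$ on $J$ satisfies $V(P;\gc_l)=V_{n_l}(P)$ for all $l$.
\end{lemma}

\begin{proof}
Cut $\R$ at all the Voronoi boundary points of $\gc_1^k,\dots,\gc_s^k$. Move the mass of each piece to its centroid. Call the new distribution $P_k'$, and let $W$ be the mean squared displacement. The unbounded pieces are Voronoi regions, so $P_k'$ is supported in $J$. For every finite set $\gc$ we have $V(P_k;\gc)\leq V(P_k';\gc)+W$, with equality for $\gc=\gc_l^k$. Hence $V(P_k';\gc_l^k)\leq V(P_k';\gc)$ whenever $|\gc|\leq n_l$. These inequalities pass to a weak limit $P$ of a subsequence of $(P_k')$.
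\end{proof}

\begin{theorem}\label{limits}
$(i)$ Let $n\geq2$ and $n'\geq n+2$. Prescribe any relative order for the points of two disjoint sets of sizes $n$ and $n'$. Then there are two sets with this relative order that are not both optimal for any distribution.

$(ii)$ For every $n\geq1$ there are sets $\ga,\gb,\gc$ of sizes $n,n+1,n+2$ such that $\gb$ interlaces with each of $\ga$ and $\gc$, but no distribution has all three as optimal sets.
\end{theorem}

\begin{proof}
$(i)$ Fix a set $\ga$ of $n$ points. Keeping the prescribed order, let the points of the second set in each component of $\R\setminus\ga$ converge to one point of that component. The limit set $\gb$ is disjoint from $\ga$ and has at most $n+1<n'$ points.

If the assertion were false, Lemma~\ref{closed} would give $P$ with $V(P;\ga)=V_n$ and $V(P;\gb)=V_{n'}$. By Proposition~\ref{prop0}, the support has fewer than $n'$ points. So $V_{n'}=0$, and the support lies in $\gb$. Then $V_n=V(P;\ga)>0$, so there are exactly $n+1$ atoms. Since $n\geq2$, some region of $\ga$ contains just one atom. That atom is the centroid of the region, so it belongs to $\ga\cap\gb$, a contradiction.

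$(ii)$ For $n\geq2$, fix interlacing sets $\ga$ and $\gb=\{b_1<\dots<b_{n+1}\}$ with $|\ga|=n$. For small $\delta>0$, the set
\[\gc=\{b_1-\delta,\ b_1+\delta,\ b_2+\delta,\ \dots,\ b_{n+1}+\delta\}\]
interlaces with $\gb$, and it converges to $\gb$ as $\delta\to0$. By the argument for $(i)$, the sets $\ga$ and $\gc$ cannot both be optimal when $\delta$ is small.

For $n=1$, fix interlacing sets $\gb=\{b_1<b_2\}$ and $\gc$ with $|\gc|=3$, and let $\ga=\{b_1+\delta\}$. Suppose that the three sets were optimal for a common distribution for arbitrarily small $\delta>0$. Lemma~\ref{closed} would give $P$ with mean $b_1$, $V(P;\gb)=V_2$ and $V(P;\gc)=V_3$. If $V_2=0$, then $V_3=0$ and the support lies in $\gb\cap\gc=\emptyset$. So $V_2>0$. By Proposition~\ref{prop0}, the mean then lies strictly between $b_1$ and $b_2$, a contradiction.
\end{proof}

The following questions are not settled here.

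\begin{open}
What is the infimum of the numbers that can replace $3$ in Theorem~\ref{integers}? By Remark~\ref{one}, it lies in $[1,3]$. Is there an explicit criterion that closes the gap between the two parts of Theorem~\ref{blocks}? Which triples of consecutive sizes are optimal for a common distribution?
\end{open}

\section{Conclusion}

We studied which pairs of finite subsets of the line can be prescribed as optimal quantizers. Every interlacing pair can be prescribed, for every order $r>1$. For the squared error the distribution can be taken finite and explicit, or smooth and positive. Under the conditions of Theorem~\ref{integers}, it can be a positive probability vector on $\N$ or on $\{1,\dots,k\}$. Every other pair of optimal sets whose sizes differ by at most one consists of interlacing blocks and common points that are sufficiently far apart. For three consecutive sizes, interlacing no longer suffices, and describing the additional restrictions is a natural next problem.

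\end{document}
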